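\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{statement}{Statement}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\title{Smoothed Entropy: A Short Proof of\\ Global Convergence for StochasticRank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short self-contained proof that the StochasticRank algorithm converges globally for every scale-free discrete loss with a consistent smoothing. The existing arguments approximate the boosting iterations by a diffusion and then analyze that diffusion. We stay in discrete time: we add a small independent perturbation to the iterate, in the analysis only, and show that the relative entropy of the perturbed iterate contracts at each step, up to a small error. Beyond basic analysis and probability, we use only the Gaussian logarithmic Sobolev inequality and Pinsker's inequality. The proof needs neither Lipschitz smoothness nor bounded gradient estimates, and it shows that the limiting probability of missing an exact minimizer is exponentially small in the inverse temperature.
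\end{abstract}

\section{Introduction}

Ranking metrics such as NDCG, ERR, and MRR depend on the scores of a model only through their order. They are therefore piecewise constant, and their smoothed versions are non-convex. The StochasticRank algorithm of \citet{stochasticrank} optimizes such metrics by combining a consistent random smoothing, a gradient estimate called Coordinate Conditional Sampling (CCS), and Stochastic Gradient Langevin Boosting (SGLB) \citep{sglb}. Their main result (Theorem~5 of their paper) is that this combination converges \textit{globally} to the optima of the original discrete loss.

The published proof is brief because it invokes the convergence theory of SGLB, which in turn rests on a limit theorem for Markov chains and on the long-time theory of Langevin diffusions. There is a reason for this detour. An SGLB step moves only within the subspace spanned by the leaves of one random tree, and the choice of this tree depends on the current gradient. In general, the iterates have no density, and their relative entropy with respect to the Gibbs measure is \textit{infinite} at every iteration. So the short entropy arguments known for the usual Langevin algorithm do not apply.

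We remove this obstacle by tracking the entropy of $X_k+Z$ instead of the entropy of the iterate $X_k$. Here $Z$ is a small independent vector whose log-density has a bounded gradient. The log-density of $X_k+Z$ inherits this bound, whatever the law of $X_k$ is. It therefore provides an explicit test function whose derivatives are controlled uniformly in time and in the learning rate. A Taylor expansion of this function gives a one-step recursion for the entropy, and this recursion replaces both the diffusion approximation and the ergodic theory of the diffusion. Concentration of the Gibbs measure is then a direct computation, because the set of minimizers is a cone.

As a result, we obtain the theorem for the last iterate of the actual SGLB algorithm, for the whole class of scale-free losses, and under weaker assumptions on the smoothing (Theorem~\ref{thm:main}). We take the definitions from the two papers above, but use none of their results.

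Section~\ref{sec:related} compares our argument with earlier ones, and Section~\ref{sec:formal} fixes the setting. Sections~\ref{sec:smoothing} and~\ref{sec:ccs} contain what we need about smoothing and CCS. Section~\ref{sec:global} establishes global convergence, and Section~\ref{sec:conclusion} concludes. The central computation is in Appendix~\ref{app:entropy}.

\section{Related Work}\label{sec:related}

Known approaches to Langevin-type chains can be divided into three groups.

\textbf{Diffusion approximation} is the approach that has been applied to SGLB. \citet{sglb} use a theorem of \citet{gikhman} to obtain weak convergence to a stochastic differential equation on bounded time intervals, and then study this equation following \citet{raginsky}. \citet{ito} make the first step quantitative by means of a central limit theorem in Wasserstein distance, auxiliary coupled processes, a version of Girsanov's theorem, and a transportation inequality. Their bound grows with the time horizon, so the second step is still required. \citet{cheng2020} obtain time-uniform bounds for non-Gaussian noise by coupling the chain to a diffusion. They require the noise to be bounded and pathwise Lipschitz in the state, which does not hold for SGLB.

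\textbf{Poisson equation} methods \citep{mattingly,erdogdu} expand a smooth test function along the chain and match two moments of the increment, an idea that goes back to \citet{lindeberg}. We use the same kind of expansion. In those works, however, the test function solves an elliptic equation, and its derivatives need a separate regularity theory. Our test function is given by a formula.

\textbf{Entropy} methods \citep{chengbartlett,vempala} are the closest to ours. From \citet{vempala} we take the scheme of the estimate: split the change of entropy into Fisher information and a drift error, and apply a logarithmic Sobolev inequality. Their proof interpolates each step by a Fokker--Planck equation, which requires full-rank Gaussian noise. Mollifying a law and estimating the resulting error in the drift is an idea of \citet{diperna}, and kernels with bounded logarithmic derivatives are a known device for Fokker--Planck equations, see, e.g., \citet{figalli}. Our contribution is to combine these ideas into an argument that needs no continuous-time process.

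\section{Problem Formalization}\label{sec:formal}

We follow the setting of \citet{stochasticrank} and list only the assumptions that we use. All functions are Borel, $|\cdot|$ is the Euclidean norm, and $\|X\|_{L^2}:=(\E|X|^2)^{1/2}$.

\subsection{Loss Functions}

A loss $L(z,\xi)$ depends on the scores $z\in\R^n$ of $n$ documents and on a context $\xi$, which determines $n$.

\begin{definition}
Every \emph{scale-free discrete loss} $L\in\mathcal{R}_0$ has the following properties:
\begin{itemize}
\item \textbf{Uniform boundedness}: $|L|\le l$ for a constant $l$.
\item \textbf{Discreteness on subspaces}: each linear subspace of $\R^n$ contains finitely many disjoint, convex, relatively open sets (\emph{cells}) with dense union, and $L(\cdot,\xi)$ is constant on each cell.
\item \textbf{Scalar freeness}: $L(\lambda z,\xi)=L(z,\xi)$ for all $\lambda>0$.
\end{itemize}
\end{definition}

The boundary of a convex set has measure zero, so the cells cover almost all of their subspace.

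For \emph{ranking losses} $L\in\mathcal{R}_1\subset\mathcal{R}_0$, the context includes relevance labels $r\in\R^n$, and we also have:
\begin{itemize}
\item \textbf{Pairwise decision boundary}: $L(\cdot,\xi)$ is constant on each \emph{chamber}, i.e., on each set of vectors with a given strict order of coordinates.
\item \textbf{Worst tie-breaking}: for every $z$ and all small $t>0$, the function $L(\cdot,\xi)$ equals $L(z,\xi)$ in a neighborhood of $z-tr$.\footnote{This combines Relevance monotonicity and Strong upper semi-continuity from the original definition.}
\end{itemize}

\subsection{Model Assumptions}

The training set consists of contexts $\xi_1,\dots,\xi_N$ with $M$ documents in total. We identify a model with its vector of predictions $F=(F^{(1)},\dots,F^{(N)})\in\R^M$. There is a finite set $S$ of weak learners (e.g., tree structures), each linear in its parameters. Let $P_s$ be the orthogonal projector onto the space of predictions of $s\in S$; for a tree, $P_s$ averages a vector over each leaf. The predictions of all ensembles form the space $V:=\sum_{s}\mathrm{im}\,P_s$.

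\subsection{Optimization Target}

The empirical loss is $\cL_N(F):=\frac1N\sum_{i}L(F^{(i)},\xi_i)$. Let $\cL_*$ be its essential infimum on $V$. As in the original paper, the set of global optima excludes the breaking points:
\[
A=\argmin\cL_N:=\mathrm{int}\,\{F\in V:\cL_N(F)=\cL_*\},
\]
where the interior is taken in $V$. The parameters of the ensemble map linearly onto $V$, so the optimal parameters are exactly the preimage of $A$.

\begin{statement}\label{st:cone}
The set $A$ is a non-empty open cone, and there is $\kappa>0$ such that $\cL_N\ge\cL_*+\kappa$ almost everywhere on $V\setminus A$.
\end{statement}

See Appendix~\ref{app:cone} for the proof.

\section{Stochastic Smoothing}\label{sec:smoothing}

A \emph{smoothing} assigns to each $\xi$ a $C^1$ probability density $\pi_\xi$ on $\R^n$ with integrable gradient. For $\sigma>0$, let
\[
L^\pi_\xi(z,\sigma):=\E_{\varepsilon\sim\pi_\xi}L(z+\sigma\varepsilon,\xi),\qquad
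\cL^\pi_N(F,\sigma):=\frac1N\sum_{i=1}^N L^\pi_{\xi_i}(F^{(i)},\sigma).
\]
By Scalar freeness, $\cL^\pi_N(\lambda F,\lambda\sigma)=\cL^\pi_N(F,\sigma)$ for all $\lambda>0$.

\begin{definition}
A smoothing is \emph{consistent} if $\cL^\pi_N(F,\sigma)\to\cL_N(F)$ as $\sigma\to0$ for almost every $F\in V$.
\end{definition}

Both requirements are weaker than the original ones, which ask for $|\nabla\pi_\xi(z)|=\cO(|z|^{-n-2})$ and for locally uniform convergence. For losses that average over ties (the class $\mathcal{R}_1^{soft}$), the standard Gaussian is consistent by the definition of the class. For $\mathcal{R}_1$, StochasticRank uses a shifted Gaussian, which becomes consistent as the shift grows. We need only the following pointwise version of Theorem~1 of \citet{stochasticrank}, which we prove in Appendix~\ref{app:shift}.

\begin{lemma}\label{lem:shift}
If $L\in\mathcal{R}_1$ and $\pi_\xi=\cN(-\mu r,I_n)$, then $\lim_{\mu\to\infty}\lim_{\sigma\to0}L^\pi_\xi(z,\sigma)=L(z,\xi)$ for every $z$.
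\end{lemma}

\section{Coordinate Conditional Sampling}\label{sec:ccs}

Draw $\varepsilon\sim\pi_\xi$, and let $\ell_j(t)$ be the loss of the vector $z+\sigma\varepsilon$ with its $j$-th coordinate replaced by $t$. The $j$-th coordinate of the CCS estimate is
\begin{equation}\label{eq:ccs}
\frac1\sigma\sum_b\big(\ell_j(b+)-\ell_j(b-)\big)\,\pi^j_\xi\Big(\frac{b-z_j}{\sigma}\,\Big|\,\varepsilon_{\setminus j}\Big),
\end{equation}
where $b$ runs over the jumps of $\ell_j$ and $\pi^j_\xi$ is the conditional density of $\varepsilon_j$ given the other coordinates.\footnote{The original formula is printed with a minus sign. The example $L=\one_{\{z>0\}}$, whose smoothing is increasing, shows that the sign in~\eqref{eq:ccs} is the intended one.}

\begin{lemma}\label{lem:ccs}
Let $L\in\mathcal{R}_0$ and $\sigma>0$. The gradient $\nabla_zL^\pi_\xi(z,\sigma)$ is bounded and uniformly continuous in $z$, and CCS is an unbiased estimate of it. The norm of the estimate is almost surely at most $D(\varepsilon)$, where $D$ does not depend on $z$ and $\E D<\infty$. If the conditional densities are bounded, as for Gaussian smoothing, then $D$ can be taken constant.
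\end{lemma}

As in the original paper, unbiasedness comes from integration along one coordinate, see Appendix~\ref{app:ccs}.

\section{Global Optimization without Diffusion}\label{sec:global}

\subsection{SGLB}

The algorithm \citep{sglb} has a learning rate $\eta>0$, an inverse temperature $\beta>0$, and a shrinkage rate $\gamma>0$. It starts from $F_0=0$. At iteration $k$, it uses fresh smoothing noise to compute the vector $\widehat g_k\in\R^M$ of the CCS estimates for all contexts; the conditional mean of $\widehat g_k$ is $N\nabla\cL^\pi_N(F_k,\sigma)$. Then it draws independent $\zeta_k,\zeta_k'\sim\cN(0,I_M)$ and sets
\begin{equation}\label{eq:sglb}
s_k\sim p\Big(\cdot\,\Big|\,\widehat g_k+\sqrt{\tfrac{2N}{\eta\beta}}\,\zeta_k'\Big),\qquad
F_{k+1}=(1-\gamma\eta)F_k-\eta P_{s_k}\Big(\widehat g_k+\sqrt{\tfrac{2N}{\eta\beta}}\,\zeta_k\Big).
\end{equation}
The rule $p(s|g)$ that selects a weak learner satisfies the two standing assumptions of SGLB:
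\begin{itemize}
\item \textbf{Homogeneity}: $p(s|\lambda g)=p(s|g)$ for all $\lambda>0$.
\item \textbf{Non-degeneracy}: for each $s$, the function $p(s|\cdot)$ is positive almost everywhere on some ball.
\end{itemize}
Thus, $p_0(s):=\E\,p(s|\zeta_0')>0$ for all $s$, and $P:=N\sum_sp_0(s)P_s$ is positive definite on $V$. Let $\Gamma:=P^{-1/2}$ on $V$, and define the Gibbs density on $V$ by
\[
p_\beta(F)\propto\exp\Big(-\beta\cL^\pi_N(F,\sigma)-\frac{\beta\gamma}{2}|\Gamma F|^2\Big).
\]
Finally, let $G\sim\cN(0,P)$ and $\alpha:=\PP(G\in A)$. By Statement~\ref{st:cone}, $\alpha>0$. Neither $\alpha$ nor $\kappa$ depends on $\eta,\beta,\gamma,\sigma$, or $\pi$.

Theorem~5 of \citet{stochasticrank} is stated in words. Its proof specifies the meaning: the iterates approach $p_\beta$, then the smoothing vanishes, and then $\beta$ is taken large. We prove it in the following explicit form.

\begin{theorem}\label{thm:main}
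Let $L\in\mathcal{R}_0$, let $\pi$ be a smoothing, and let $F_k$ be given by~\eqref{eq:sglb}.
\begin{itemize}
\item[(a)] For all $\beta,\gamma,\sigma>0$, the law of $F_k$ converges weakly to $p_\beta$ as $\eta\to0$ and $\eta k\to\infty$, at any relative speed.
\item[(b)] If $\pi$ is consistent, then for every $\beta>0$,
\begin{equation}\label{eq:main}
\limsup_{\gamma\sigma^2\to0}\ \limsup_{\eta\to0,\ \eta k\to\infty}\PP\big(F_k\notin\argmin\cL_N\big)\le\alpha^{-1}e^{-\beta\kappa}.
\end{equation}
\item[(c)] If $L\in\mathcal{R}_1$ and $\pi_\xi=\cN(-\mu r,I_n)$, then~\eqref{eq:main} holds with an additional outer $\limsup_{\mu\to\infty}$.
\end{itemize}
\end{theorem}

Hence, the last iterate is an exact global minimizer with probability as close to one as we wish. Convergence of the loss follows, since $\E|\cL_N(F_k)-\cL_*|\le2l\,\PP(F_k\notin A)$. The limit $\gamma\sigma^2\to0$ covers both regimes of the original paper: $\sigma\to0$ with any fixed $\gamma$, and $\gamma\to0$ with $\sigma=1$.

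\subsection{Smoothed Entropy}

Part (a) depends only on the first moments of the increments, so we state the key result for a general recursion. Let $W:\R^d\to\R$ be bounded, with a bounded and uniformly continuous gradient. Define
\[
U(x):=\tfrac12|x|^2+W(x),\qquad q\propto e^{-U},\qquad c:=\exp(\inf W-\sup W),
\]
where $q$ is a probability density. For each $h\in(0,1)$, consider a process
\begin{equation}\label{eq:chain}
X_0=0,\qquad X_{k+1}=(1-h)X_k-ha_k+\sqrt{2h}\,w_k .
\end{equation}
Here $a_k$ and $w_k$ are $\mathcal{F}_{k+1}$-measurable for some filtration $(\mathcal{F}_k)$, and we write $\E_k:=\E(\cdot|\mathcal{F}_k)$. The process need not be Markov.

\begin{theorem}\label{thm:entropy}
Assume that almost surely, with deterministic constants independent of $h$ and $k$,
\begin{equation}\label{eq:moments}
|a_k|=\cO(1),\qquad\E_kw_k=0,\qquad\E_kw_kw_k^T=I_d+\cO(\sqrt h),\qquad\E_k|w_k|^3=\cO(1).
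\end{equation}
Let $B:=\limsup_{h\to0}\sup_k\|\E_ka_k-\nabla W(X_k)\|_{L^2}$. Then, for every Lipschitz $\psi:\R^d\to[0,1]$,
\[
\limsup_{h\to0,\ hk\to\infty}\Big|\E\psi(X_k)-\int\psi q\Big|\le\frac{B}{2\sqrt c}.
\]
In particular, if $B=0$, then the law of $X_k$ converges weakly to $q$.
\end{theorem}

In the proof (Appendix~\ref{app:entropy}), we show that the relative entropy $H_k$ of $X_k+Z$ with respect to $q$ satisfies
\begin{equation}\label{eq:recursion}
(1+ch)H_{k+1}\le H_k+\tfrac12hR^2+\cO(h^{3/2}),
\end{equation}
where the drift error $R$ is at most $B+o(1)$ when $h$ and $Z$ are small. The linear change of variables $X_k=\sqrt{\beta\gamma}\,\Gamma F_k$ turns~\eqref{eq:sglb} into~\eqref{eq:chain} and gives Theorem~\ref{thm:main}(a), see Appendix~\ref{app:gibbs}.

\subsection{Concentration on the Optima}

It remains to bound the Gibbs mass outside $A$. The regularizer acts as a centered Gaussian weight, and the Gaussian mass of a cone does not depend on the scale.

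\begin{proof}[Proof of Theorem~\ref{thm:main}(b, c)]
The set $V\setminus A$ is closed, so by part (a) the inner limit in~\eqref{eq:main} is at most $p_\beta(V\setminus A)$. The measure $p_\beta$ is the law of $G/\sqrt{\beta\gamma}$ reweighted by $\exp(-\beta\cL^\pi_N(\cdot,\sigma))$. Put $\sigma':=\sigma\sqrt{\beta\gamma}$. By Scalar freeness and since $A$ is a cone,
\[
p_\beta(V\setminus A)=\frac{\E\,e^{-\beta\cL^\pi_N(G,\sigma')}\one_{\{G\notin A\}}}{\E\,e^{-\beta\cL^\pi_N(G,\sigma')}}
\ \xrightarrow[\ \sigma'\to0\ ]{}\
\frac{\E\,e^{-\beta\cL_N(G)}\one_{\{G\notin A\}}}{\E\,e^{-\beta\cL_N(G)}}
\le\frac{e^{-\beta(\cL_*+\kappa)}}{\alpha\,e^{-\beta\cL_*}}.
\]
The limit follows from consistency and bounded convergence, and the inequality from Statement~\ref{st:cone}. This proves (b). For (c), Lemma~\ref{lem:shift} and bounded convergence give the same limit when $\sigma'\to0$ and then $\mu\to\infty$.
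\end{proof}

\section{Conclusion}\label{sec:conclusion}

We proved the global convergence of StochasticRank directly in discrete time. The proof rests on two observations: a slightly perturbed iterate has a log-density regular enough to serve as a test function, and the minimizers of a scale-free loss form a cone. Like the original theorem, our result is asymptotic in the learning rate and concerns the CCS estimate without Scale-Free Acceleration.

\appendix
\section*{Appendix}

\section{Proof of Statement~\ref{st:cone}}\label{app:cone}

For each $i$, take the cells of the subspace $\{F^{(i)}:F\in V\}$ and pull them back to $V$. Preimages of open sets and of null sets under a linear surjection are open and null, respectively. Intersecting over $i$, we get finitely many non-empty open sets that cover almost all of $V$, with $\cL_N$ constant on each. The least of these constants is $\cL_*$, and the sets where it is attained lie in $A$. Let $\kappa$ be the gap to the next constant, or $\kappa=1$ if there is none. The set $\{\cL_N=\cL_*\}$ is invariant under dilations, and so is its interior $A$. \qed

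\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}

The coordinates of $\varepsilon\sim\cN(-\mu r,I_n)$ are almost surely distinct. So, for all small $\sigma$, the vector $z+\sigma\varepsilon$ lies in the chamber $C(\varepsilon)$ obtained by sorting by $z$ and breaking ties by $\varepsilon$. Hence, $L^\pi_\xi(z,\sigma)$ tends to the expected value of the loss on $C(\varepsilon)$. With probability tending to one as $\mu\to\infty$, we have $\varepsilon_i<\varepsilon_j$ whenever $r_i>r_j$. In this event, $z-tr+t'\varepsilon\in C(\varepsilon)$ for $0<t'\ll t\ll1$, so the loss on $C(\varepsilon)$ equals $L(z,\xi)$ by Worst tie-breaking. \qed

\section{Proof of Lemma~\ref{lem:ccs}}\label{app:ccs}

We omit $\xi$. The smoothed loss is the convolution of a bounded function with a density whose gradient is integrable. Thus, it is $C^1$ and
\[
\partial_jL^\pi(z,\sigma)=-\sigma^{-1}\int L(z+\sigma\varepsilon)\,\partial_j\pi(\varepsilon)\,\mathrm{d}\varepsilon .
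\]
This function is bounded, and it is uniformly continuous because translations are continuous in $L^1$.

Let $K$ be the number of cells of $\R^n$. For almost every $\varepsilon_{\setminus j}$, the cells cut the corresponding line into at most $K$ intervals that cover almost all of it, so $\ell_j$ is a step function with at most $K$ jumps. Also, $\pi(\cdot,\varepsilon_{\setminus j})$ and its derivative are integrable, so $\pi(\cdot,\varepsilon_{\setminus j})$ vanishes at $\pm\infty$. Integration by parts in $\varepsilon_j$ gives
\[
\partial_jL^\pi(z,\sigma)=\sigma^{-1}\int\sum_b\big(\ell_j(b+)-\ell_j(b-)\big)\,\pi\Big(\frac{b-z_j}{\sigma},\varepsilon_{\setminus j}\Big)\,\mathrm{d}\varepsilon_{\setminus j},
\]
which is the mean of~\eqref{eq:ccs}. Finally, take $D:=2lK\sigma^{-1}\sum_j\sup_t\pi^j(t|\varepsilon_{\setminus j})$ and note that
\[
\E\sup_t\pi^j(t|\varepsilon_{\setminus j})=\int\sup_t\pi(t,\varepsilon_{\setminus j})\,\mathrm{d}\varepsilon_{\setminus j}\le\int|\partial_j\pi|<\infty .
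\]
If the conditional densities are bounded, then so is $D$. \qed

\section{Global Optimization without Diffusion}

\subsection{Two Classical Inequalities}

For probability densities, let $\KL(\rho\|q):=\int\rho\log(\rho/q)\ge0$. \emph{Pinsker's inequality} \citep[Lemma~2.5]{tsybakov} states that $|\int\psi\rho-\int\psi q|\le\sqrt{\KL(\rho\|q)/2}$ whenever $0\le\psi\le1$.

For $q$ and $c$ as in Theorem~\ref{thm:entropy} and every positive $C^1$ density $\rho$, the \emph{logarithmic Sobolev inequality} holds:
\begin{equation}\label{eq:lsi}
c\,\KL(\rho\|q)\le\frac12\int\rho\,\Big|\nabla\log\frac\rho q\Big|^2 .
\end{equation}
For $W=0$, this is the Gaussian inequality of \citet{gross}. The general case follows by the argument of \citet{holley}. With $v=\rho/q$, the divergence equals $\inf_{t>0}\int(v\log(v/t)-v+t)\,q$, and the right-hand side is $\frac12\int(|\nabla v|^2/v)\,q$. Both integrands are non-negative, so replacing $q$ by the Gaussian density on both sides costs a factor of at most $1/c$ in total.

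\subsection{Proof of Theorem~\ref{thm:entropy}}\label{app:entropy}

Fix $\delta>0$. Let $Z$ be independent of the process and its filtration, with density
\[
\varphi(y)\propto\exp\big(-\sqrt{1+|y|^2/\delta^2}\big).
\]
Below, the constants in $\cO(\cdot)$ may depend on $\delta$, but not on $h$ or $k$. We have $\E Z=0$, $|\nabla\varphi|\le\varphi/\delta$, and $\nabla^2\varphi=\cO(\varphi)$. The vector $Y_k:=X_k+Z$ has the positive $C^1$ density $\rho_k(y)=\E\varphi(y-X_k)$, and therefore
\begin{equation}\label{eq:score}
|\nabla\log\rho_k|\le1/\delta .
\end{equation}
Unrolling~\eqref{eq:chain} gives $X_k=\sum_{i<k}(1-h)^{k-1-i}(-ha_i+\sqrt{2h}\,w_i)$. The $a_i$ are bounded, the $w_i$ are orthogonal and bounded in $L^2$, and $h\sum_{j\ge0}(1-h)^j=1$. Hence,
\begin{equation}\label{eq:l2}
\|X_k\|_{L^2}=\cO(1),\qquad\|X_{k+1}-X_k\|_{L^2}=\cO(\sqrt h).
\end{equation}
In particular, $H_k:=\KL(\rho_k\|q)$ is finite, as $\log(\rho_k/q)$ grows at most quadratically. Put
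\[
v_k:=X_k+\E_ka_k,\qquad R:=\sup_k\|\nabla U(Y_{k+1})-v_k\|_{L^2}.
\]

\paragraph{Test function.}
Fix $k$ and define the deterministic functions $u:=\log(\rho_{k+1}/q)$ and $f(x):=\E u(x+Z)$. Then $\E f(X_{k+1})=H_{k+1}$ and $\E f(X_k)=H_k-\KL(\rho_k\|\rho_{k+1})$, so
\begin{equation}\label{eq:step1}
H_{k+1}-H_k\le\E f(X_{k+1})-\E f(X_k).
\end{equation}
By~\eqref{eq:score}, the field $\nabla u(y)-y=\nabla\log\rho_{k+1}(y)+\nabla W(y)$ is $\cO(1)$, and $\nabla f(x)-x$ is its convolution with $\varphi$. Putting further derivatives on $\varphi$, we get $\nabla^2f=\cO(1)$ and $\nabla^3f=\cO(1)$.

\paragraph{Taylor expansion.}
With $X':=X_k+\sqrt{2h}\,w_k$, we have
\begin{align*}
f(X')-f(X_k)&=\sqrt{2h}\,\langle w_k,\nabla f(X_k)\rangle+h\,w_k^T\nabla^2f(X_k)w_k+\cO(h^{3/2}|w_k|^3),\\
f(X_{k+1})-f(X')&=-h\langle X_k+a_k,\nabla f(X_k)\rangle+\cO\big(h^{3/2}|X_k+a_k||w_k|+h^2|X_k+a_k|^2\big).
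\end{align*}
Adding these equalities and taking expectations, we get from~\eqref{eq:moments} and~\eqref{eq:l2} that
\begin{align}
\E f(X_{k+1})-\E f(X_k)&=h\,\E\big[\Delta f(X_k)-\langle v_k,\nabla f(X_k)\rangle\big]+\cO(h^{3/2})\nonumber\\
&=h\,\E\big[\Delta f(X_{k+1})-\langle v_k,\nabla f(X_{k+1})\rangle\big]+\cO(h^{3/2}).\label{eq:step2}
\end{align}
The second line follows from~\eqref{eq:l2} and the Cauchy--Schwarz inequality, since $\Delta f$ and $\nabla f$ are $\cO(1)$-Lipschitz.

\paragraph{Contraction.}
Since $\nabla f(x)=\int\varphi(y-x)\nabla u(y)\,\mathrm{d}y$, we have $\Delta f(x)=-\int\langle\nabla\varphi(y-x),\nabla u(y)\rangle\,\mathrm{d}y$, and so $\E\Delta f(X_{k+1})=-\int\langle\nabla\rho_{k+1},\nabla u\rangle$. Write $Y:=Y_{k+1}$ and recall that $\nabla\log\rho_{k+1}=\nabla u-\nabla U$. As $Z$ is independent of $(v_k,X_{k+1})$, the expectation on the right of~\eqref{eq:step2} equals
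\begin{align*}
-\E\langle\nabla\log\rho_{k+1}(Y)+v_k,\nabla u(Y)\rangle
&=-\E|\nabla u(Y)|^2+\E\langle\nabla U(Y)-v_k,\nabla u(Y)\rangle\\
&\le-\tfrac12\E|\nabla u(Y)|^2+\tfrac12R^2\ \le\ -cH_{k+1}+\tfrac12R^2,
\end{align*}
where the last step is~\eqref{eq:lsi}. Together with~\eqref{eq:step1} and~\eqref{eq:step2}, this proves~\eqref{eq:recursion}. Iterating, we obtain
\begin{equation}\label{eq:final}
H_k\le(1+ch)^{-k}\,\KL(\varphi\|q)+\frac{R^2}{2c}+\cO(\sqrt h).
\end{equation}

\paragraph{Removing the perturbation.}
Since $\nabla W$ is bounded and uniformly continuous, for each $\nu>0$ there is $K_\nu$ such that
\begin{equation}\label{eq:modulus}
|\nabla W(x)-\nabla W(y)|\le\nu+K_\nu|x-y|\qquad\text{for all }x,y.
\end{equation}
We have $\nabla U(Y_{k+1})-v_k=\big(\nabla U(Y_{k+1})-\nabla U(X_k)\big)+\big(\nabla W(X_k)-\E_ka_k\big)$. So, by~\eqref{eq:l2} and~\eqref{eq:modulus}, $\limsup_{h\to0}R\le B+\nu+(K_\nu+1)\|Z\|_{L^2}$. Now~\eqref{eq:final} and Pinsker's inequality give
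\[
\limsup_{h\to0,\ hk\to\infty}\Big|\E\psi(X_k)-\int\psi q\Big|\le\mathrm{Lip}(\psi)\,\E|Z|+\frac{B+\nu+(K_\nu+1)\|Z\|_{L^2}}{2\sqrt c}.
\]
The norm $\|Z\|_{L^2}$ is proportional to $\delta$. It remains to let $\delta\to0$ and then $\nu\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{app:gibbs}

Identify $V$ isometrically with $\R^d$, and let $\mathcal{F}_k$ be the history before iteration $k$. For $X_k:=\sqrt{\beta\gamma}\,\Gamma F_k$, the update~\eqref{eq:sglb} is exactly~\eqref{eq:chain} with
\[
h=\gamma\eta,\qquad a_k=\sqrt{\beta/\gamma}\;\Gamma P_{s_k}\widehat g_k,\qquad w_k=-\sqrt N\,\Gamma P_{s_k}\zeta_k .
\]
The same change of variables maps $p_\beta$ to $q$ with $W(x):=\beta\cL^\pi_N\big(P^{1/2}x/\sqrt{\beta\gamma},\sigma\big)$. By Lemma~\ref{lem:ccs}, $W$ has the required regularity and $|\widehat g_k|\le D_k$, where the $D_k$ are i.i.d., integrable, and determined by the smoothing noise $\varepsilon_k$ of iteration $k$.

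By Homogeneity, $s_k\sim p(\cdot\,|\,\zeta_k'+y)$ with $y=\sqrt{\eta\beta/(2N)}\,\widehat g_k$. By Pinsker's inequality, $\cN(y,I_M)$ is within total variation distance $|y|/2$ of $\cN(0,I_M)$. This gives an estimate that also appears in \citet{sglb}:
\begin{equation}\label{eq:select}
N\,\E(P_{s_k}\,|\,\mathcal{F}_k,\varepsilon_k)=P+\cO(\sqrt h\,D_k).
\end{equation}
The vector $\zeta_k$ is independent of $\mathcal{F}_k$ and $s_k$, and $P_s^2=P_s$. Therefore,
\[
\E_kw_k=0,\qquad\E_kw_kw_k^T=N\,\Gamma(\E_kP_{s_k})\Gamma=I_d+\cO(\sqrt h),\qquad\E_k|w_k|^3=\cO(1).
\]

\paragraph{Bounded estimates.}
Assume that $D_k$ is bounded, as it is in the original analysis. Then $|a_k|=\cO(1)$ and, by~\eqref{eq:select} and unbiasedness,
\[
\E_ka_k=\sqrt{\beta/\gamma}\;P^{1/2}\nabla\cL^\pi_N(F_k,\sigma)+\cO(\sqrt h)=\nabla W(X_k)+\cO(\sqrt h).
\]
So, Theorem~\ref{thm:entropy} applies with $B=0$, which proves the claim.

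\paragraph{Unbounded estimates.}
If the conditional densities of $\pi$ are unbounded, we truncate in the analysis. Fix $T>0$, and let $\widetilde X_k$ solve~\eqref{eq:chain} with the same $w_k$ and with $\widetilde a_k:=a_k\one_{\{D_k\le T\}}$, where $a_k$ is still computed along the true trajectory. This process satisfies~\eqref{eq:moments}. Let $m_T:=\E D_0\one_{\{D_0>T\}}$, so that $m_T\to0$ as $T\to\infty$. Unrolling both recursions and using~\eqref{eq:select} as above, we get, with constants independent of $T$,
\[
\E|X_k-\widetilde X_k|=\cO(m_T),\qquad\E_k\widetilde a_k=\nabla W(X_k)+\cO(m_T+T^2\sqrt h).
\]
By~\eqref{eq:modulus} and the boundedness of $\nabla W$, we also have $\E|\nabla W(X_k)-\nabla W(\widetilde X_k)|^2=\cO(\nu+K_\nu m_T)$ for every $\nu>0$. Hence, the bias $B$ of $\widetilde X$ tends to zero as $T\to\infty$, and so does $\sup_{h,k}|\E\psi(X_k)-\E\psi(\widetilde X_k)|$ for Lipschitz $\psi$. Applying Theorem~\ref{thm:entropy} to $\widetilde X$ and letting $T\to\infty$ completes the proof. \qed

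\end{document}
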